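# Interacting particles need fewer data: the data cost of diffusion-based ensemble sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble versions of stochastic gradient Langevin dynamics (SGLD) let many particles interact, in the hope that they use information more efficiently than parallel chains. We prove that they can, and we determine by how much. We count the independent data points that must be drawn to produce $N$ particles whose joint law is close in total variation to that of $N$ independent samples. A drawn data point may be reused. The target on $\mathbb R^d$ is smooth and dissipative, need not be log-concave, and has logarithmic Sobolev constant $\lambda$. The gradient noise is $\tau$-sub-Gaussian in every direction. Put $s=\lambda\tau^2$.

We construct a polynomial-time interacting SGLD that draws $\widetilde O(1+Ns+\sqrt{Nsd})$ data points. For $Ns\ge1$ and $d\ge2$, this is minimax optimal up to logarithms. For $s=1$ and $N\ge d$, our method draws $\widetilde O(1)$ data points per sample. In the same regime, three alternatives need $\Omega(\sqrt d)$ per sample in the worst case: arbitrary chains with private minibatches, identical non-interacting chains with shared minibatches, and SGLD with any skew-symmetric interaction fixed in advance. We also exhibit a class of targets on which interaction saves at most logarithmic factors in gradient evaluations.

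## 1. Introduction

Bayesian and generalized Bayesian inference require samples from a density whose potential is an average over data. When the data are numerous or arrive as a stream, a standard tool is SGLD (Welling & Teh, 2011), which estimates the gradient from a minibatch. One usually needs many samples, and the simplest way to obtain them is to run several chains side by side.

Ensemble methods instead let the chains, called *particles*, interact (Liu & Wang, 2016; Nüsken & Pavliotis, 2019). Futami et al. (2020) asked whether an ensemble can be proved superior to parallel-chain SGLD in a non-asymptotic sense. They coupled the particles through a skew-symmetric matrix and gave all particles the same minibatch. Their upper bound exhibits a trade-off between convergence speed and discretization error. Comparing two upper bounds, however, cannot show that one method is better. That requires a guarantee for the ensemble that includes every source of error, and a lower bound for its competitors.

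We provide both. Our starting point is the shared minibatch, which Futami et al. adopted as a simplification. Sharing lets one data point serve every particle. It also pushes all particles in the same wrong direction, so they become positively correlated. We show that a suitable interaction removes this correlation and keeps the saving.

**Our contributions:** We work with smooth, dissipative potentials and sub-Gaussian gradient noise (Assumptions 1–4), and we measure accuracy in total variation.

1. We propose an ensemble SGLD in which the weight of a data point depends on its total loss over the ensemble. It produces $N$ jointly accurate samples from $\widetilde O(1+Ns+\sqrt{Nsd})$ data points in polynomial time. The guarantee includes initialization, minibatch noise and discretization (Theorem 1).
2. For $Ns\ge1$ and $d\ge 2$, we prove a matching worst-case lower bound for all algorithms (Theorem 2).
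3. We prove lower bounds for two kinds of non-interacting chains and for the skew-symmetric ensemble with any tuning fixed in advance. For $s=1$ and $N\ge d$, all three need $\widetilde\Omega(\sqrt d)$ times more data than our method (Theorem 3).
4. We show that no comparable saving in gradient evaluations is possible on a class of non-convex targets of logarithmic dimension (Theorem 4).

**Notations:** The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_{\rm F}$. An ensemble is $X=(x_1,\dots,x_N)\in\mathbb R^{dN}$. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides powers of logarithms of the parameters.

## 2. Preliminary

### 2.1. SGLD and its data cost

Let $P$ be an unknown distribution of data and let $u(x,z)$ be a loss. The target is
$$d\pi(x)\propto e^{-U(x)}dx,\qquad U(x)=\mathbb E_{z\sim P}\,u(x,z).$$
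The prior and the inverse temperature are absorbed into $u$. For a finite data set, $P$ is uniform on it. SGLD iterates $x\leftarrow x-hg(x)+\sqrt{2h}\,\epsilon$, where $\epsilon$ is standard Gaussian and $g$ averages $\nabla u(\cdot,z)$ over a minibatch.

An algorithm may draw independent data points $z\sim P$. After drawing $z$, it may evaluate $u(\cdot,z)$ and $\nabla u(\cdot,z)$ anywhere. Its **data cost** is the maximum number of draws it makes. We call it **$(N,\varepsilon)$-accurate** if its output $X$ satisfies
$$\mathrm{TV}\big(\mathrm{Law}(X),\pi^{\otimes N}\big)\le\varepsilon .$$
The law includes the randomness of the data. This criterion requires near-independence as well as accurate marginals, which a bound on the bias of an ensemble average does not.

**Assumptions:** The algorithm knows the constants below.

**Assumption 1.** *(Smoothness) For every $z$, the gradient $\nabla u(\cdot,z)$ is $M$-Lipschitz and $|\nabla u(0,z)|\le B$.*

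**Assumption 2.** *(Dissipativity) There are $m>0$ and $b\ge0$ such that $x\cdot\nabla U(x)\ge m|x|^2-b$ for all $x$.*

**Assumption 3.** *(Logarithmic Sobolev inequality, LSI) For all smooth $f$, $\mathrm{Ent}_\pi(f^2)\le2\lambda\int|\nabla f|^2d\pi$.*

**Assumption 4.** *(Gradient noise) For all $x,v\in\mathbb R^d$, the noise $\xi(x,z)=\nabla u(x,z)-\nabla U(x)$ satisfies $\mathbb E_z e^{v\cdot\xi(x,z)}\le e^{\tau^2|v|^2/2}$.*

Conditions like Assumptions 1–3 are used by Raginsky et al. (2017) and Futami et al. (2020), who derive a finite $\lambda$ from smoothness and dissipativity. Assumption 4 replaces their variance bound by a tail bound that is uniform in $x$. The law of the noise is unknown and may depend on $x$. We take $M\ge1/\lambda$, which loses nothing because $M$ is an upper bound. The scale-free noise level is
$$s:=\lambda\tau^2 .$$

### 2.2. Logarithmic Sobolev inequality

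We use the following standard facts (Bakry et al., 2014). The product $\Pi:=\pi^{\otimes N}$ satisfies the LSI with the same constant $\lambda$. Consequently,
$$\mathrm{KL}(\mu\|\Pi)\le\frac\lambda2\,\mathbb E_\mu\Big|\nabla\log\frac{d\mu}{d\Pi}\Big|^2,\tag{1}$$
and every $L$-Lipschitz $f$ satisfies
$$\Pi(f\ge\mathbb E_\Pi f+t)\le e^{-t^2/(2\lambda L^2)}\qquad(t\ge0).\tag{2}$$
For $p\ge2$, the moment inequality of Aida & Stroock (1994) gives
$$\|f-\mathbb E_\Pi f\|_{L^p(\Pi)}\le C\sqrt{\lambda p}\,\|\nabla f\|_{L^p(\Pi)}.\tag{3}$$

## 3. Proposed ensemble sampling

### 3.1. Parallel chains and the skew-symmetric ensemble

We compare with three families of methods.

**(a) Chains with private data.** Particle $i$ is computed from its own $n_i$ data points by an arbitrary randomized algorithm. The data cost is $\sum_i n_i$.

**(b) Identical chains with shared data.** Given the drawn data and any shared randomness, the $N$ outputs are independent and identically distributed. The single-chain algorithm is arbitrary. This family contains the naive parallel-chain SGLD of Futami et al. (2020).

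**(c) The skew-symmetric ensemble.** The output is the last iterate of
$$X_{k+1}=X_k-h_k(I+\alpha_kJ_k)\,g_k(X_k)+\sqrt{2h_k}\,\epsilon_k,\qquad J_k=-J_k^\top\in\mathbb R^{dN\times dN},\tag{4}$$
where $g_k$ stacks the minibatch gradients of the particles. The minibatches may be shared or separate. The initial law, the number of steps, the minibatch schedule and $(h_k,\alpha_k,J_k)$ are fixed in advance and may depend on all known constants. We put no bound on $\alpha_kJ_k$.

### 3.2. Proposed algorithm

Let $A$ be a sufficiently large universal constant, and set
$$\Theta=2+N+d+\varepsilon^{-1}+s+\lambda M+\lambda B^2+b+(\lambda m)^{-1},$$
$$\ell=A\log\Theta,\qquad K=\big\lceil\ell^2\,(1+Ns+\sqrt{Nsd})\big\rceil .$$
Fix a smooth clipping function $\psi$ with $\psi(t)=t$ for $|t|\le K/4$, $|\psi|\le K/2$, $0\le\psi'\le1$ and $|\psi''|\le C/K$. Each run of a diffusion below is implemented by $\lceil e^\ell\rceil$ equal Euler steps.

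**Step 1 (pilot batch).** Draw $K$ data points. Let $\widehat U$ be the average of their losses, and put $\widehat H(X)=\sum_i\widehat U(x_i)$.

**Step 2 (burn-in).** Start from $\mathcal N(0,I_{dN}/(2M))$ and run $dX_t=-\nabla\widehat H(X_t)dt+\sqrt2\,dw_t$ for time $\lambda\ell$, where $w_t$ is a Brownian motion. Do this twice, independently. Freeze the first result as a reference $X^*$, and take the second as the current ensemble. Define
$$r(X,z)=\sum_{i=1}^N\Big\{u(x_i,z)-\widehat U(x_i)-u(x_i^*,z)+\widehat U(x_i^*)\Big\},\qquad \omega(X,z)=K-\psi(r(X,z)).$$

**Step 3 (interacting rounds).** Repeat the following $\lceil\ell\rceil$ times, and output the final ensemble.

- Draw a Poisson$(2K)$ number of fresh data points, or none if that number exceeds $4K$. Keep each point $z$ independently with probability $\omega(X,z)/(2K)$. The kept points form the shared minibatch $Y$.
- Draw $T$ uniformly from $[0,4\lambda]$. With $Y$ fixed, run for time $T$ the diffusion
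$$dx_i=-\Big[\nabla\widehat U(x_i)+\sum_{z\in Y}\frac{\psi'(r(X,z))}{\omega(X,z)}\big(\nabla u(x_i,z)-\nabla\widehat U(x_i)\big)\Big]dt+\sqrt2\,dw^{(i)}_t.\tag{5}$$

The particles interact only through the scalars $r(X,z)$.

The following informal calculation explains the design. Ignore the clipping and the cap $4K$. Given $X$, the minibatch is a Poisson process with intensity $(K-r(X,z))P(dz)$. Its likelihood contains the factor $e^{\mathbb E_zr(X,z)}$, which cancels the unknown part of $\Pi$. Hence $X$ given $Y$ has the computable potential
$$\widehat H-\sum_{z\in Y}\log\Big(1-\frac rK\Big)=\widehat H+\frac1K\sum_{z\in Y}r+\frac1{2K^2}\sum_{z\in Y}r^2+\cdots,$$
and (5) is its Langevin dynamics. The first two terms give non-interacting SGLD with a control variate. The third is a pair interaction with a positive semidefinite kernel learned from the minibatch. It penalizes collective motion in the directions in which the shared noise acts.

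## 4. Theoretical properties

### 4.1. Proposed method

**Theorem 1.** *Under Assumptions 1–4, for every $N\ge1$ and $\varepsilon\in(0,1)$, the proposed algorithm is $(N,\varepsilon)$-accurate. Its data cost is at most*
$$C\,\big(1+Ns+\sqrt{Nsd}\big)\log^3\Theta .$$
*It uses at most $\Theta^C$ arithmetic operations and evaluations of $u$ and $\nabla u$.*

The proof is in Appendix A. No convexity or warm start is assumed, and the condition number $\lambda M$ enters the data cost only through the logarithm.

**Outline of the proof:** We analyze an idealized process that preserves $\Pi$ exactly. Its minibatch $Y$ is a noisy observation of $X$, and the process mixes quickly when this observation is weak. Up to logarithms, the Fisher information of $Y$ about any one direction of $X$, multiplied by $\lambda$, is at most
$$\frac{1+Ns}{K}+\frac{Nsd}{K^2}.$$
The first term comes from the shared noise and the second from the error of the pilot batch. Our choice of $K$ makes both small, and each round then halves the relative entropy. The LSI also shows that $r(X,z)$ is typically of order $\sqrt{Nsd}$, although it is a sum of $N$ terms. So the clipping is rarely active, and Girsanov's theorem transfers the result to the algorithm.

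### 4.2. Arbitrary ensemble methods

For the lower bounds we assume that the class is wide enough to contain Gaussian targets with unknown means:
$$d\ge2,\qquad m\le\frac1{2\lambda},\qquad\min\{\lambda B^2,\,b\}\ge10^5N^2d^3(1+s)^2.\tag{6}$$
Enlarging a class to satisfy the last two conditions changes only the logarithm in Theorem 1.

**Theorem 2.** *Assume (6) and $Ns\ge1$. Every algorithm that is $(N,1/4)$-accurate for all $(u,P)$ satisfying Assumptions 1–4 has data cost at least*
$$c\,\big(Ns+\sqrt{Nsd}\big).$$

The proof is in Appendix B. It allows unlimited computation. The minimax data cost is therefore $\widetilde\Theta(Ns+\sqrt{Nsd})$. It grows like $\sqrt N$ until $N\approx d/s$, and after that the cost per sample is $\widetilde\Theta(s)$.

**Outline of the proof:** We use Gaussian targets whose gradient noise lies in a hidden subspace of dimension $d/2$. The error of the empirical mean adds variance to the ensemble mean inside this subspace. To compensate, the algorithm must put less of its own randomness there. With few data points it knows too little about the subspace to do so.

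### 4.3. Comparison with parallel chains and the skew-symmetric ensemble

**Theorem 3.** *Assume (6). Let a method be $(N,1/4)$-accurate for all $(u,P)$ satisfying Assumptions 1–4. Its data cost is at least:*

- *(a) $cN\big(s+\min\{s,\sqrt s\}\sqrt d\big)$, if it consists of chains with private data;*
- *(b) $cNs\sqrt d$, if it consists of identical chains with shared data and $N\ge d$;*
- *(c) $cNs\sqrt d$, if it is a skew-symmetric ensemble (4).*

*For (a), it suffices that each marginal be within total variation $1/4$ of $\pi$.*

The proof is in Appendix B. For $s\ge1$, bound (a) is attained up to logarithms by running Theorem 1 separately for each particle with accuracy $\varepsilon/N$. For $1\le s\le d$, the best interacting ensemble thus beats the best private-data chains by the factor
$$\widetilde\Theta\big(\min\{\sqrt N,\sqrt{d/s}\}\big).$$
For $s\ge d$, the gain over private-data chains is at most logarithmic. Table 1 summarizes the case of large ensembles.

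*Table 1.* Worst-case data cost per sample, for $1\le s\le d\le N$.

| Method | Data per sample |
|---|---|
| Best chains with private data | $\widetilde\Theta(\sqrt{sd})$ |
| Identical chains with shared data | $\Omega(s\sqrt d)$ |
| Skew-symmetric ensemble, any fixed tuning | $\Omega(s\sqrt d)$ |
| Proposed method | $\widetilde O(s)$ |
| Any algorithm | $\Omega(s)$ |

The lower bounds use continuous data distributions. They describe streaming data, and do not apply to a small data set that can be read once and stored.

### 4.4. Gradient evaluations

Our method evaluates each data point at many positions. The next result shows that a general saving in evaluations is not available, even when there is no noise.

**Theorem 4.** *Let $\lambda\ge400$, $k=\lceil C\log(N\lambda)\rceil$ and $d\ge k$. Consider the noiseless potentials satisfying Assumptions 1–3 with $M=Ck^4$, $B=0$, $m=1/2$ and $b=Ck^5$. Every algorithm that is $(N,1/4)$-accurate on this class evaluates $(U,\nabla U)$ at least $N\lambda/200$ times in the worst case.*

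The proof is in Appendix C. Independent proximal samplers need $\widetilde O(N\lambda M\sqrt d)$ evaluations (see Chen et al., 2026, Theorem 3.4). For $d=k$ this is $\widetilde O(N\lambda)$, so on this class independent chains are optimal up to logarithms.

## 5. Related work

### 5.1. Comparison with other ensemble samplers

Futami et al. (2020) bound the Wasserstein error per particle and the bias of ensemble averages for (4). Theorem 3(c) concerns the joint law in total variation. It does not exclude a benefit of (4) for particular targets or test functions.

Nüsken & Pavliotis (2019) and Farell (2026) reduce the variance of ensemble averages by coupling the injected noise. Farell also distributes complementary minibatches among the chains. Deng et al. (2022) prove an asymptotic variance advantage of interacting contour SGLD over one long chain of the same method. We are not aware of an earlier separation in data cost between an interacting ensemble and all private-data chains.

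The pair term in Section 3.2 resembles the repulsion of Liu & Wang (2016). Its purpose is closer to the covariance corrections of Ahn et al. (2012) and Das et al. (2023), which offset minibatch noise within one chain.

### 5.2. Comparison with minibatch samplers and lower bounds

The Poisson auxiliary minibatch is due to Zhang & De Sa (2019). Related constructions appear in Maclaurin & Adams (2014) and Zhang et al. (2020). Yuan & Wang (2024) combine it with gradient moves, and Cornish et al. (2019) combine Poisson thinning with control variates. Our additions are its use for a whole ensemble, the data-driven centering, and the analysis leading to the optimal data cost. The entropy argument is in the spirit of two-scale LSI criteria (Otto & Reznikoff, 2007) and of the proximal sampler (Chen et al., 2022). The burn-in estimate adapts the Rényi calculation of Vempala & Wibisono (2019).

The closest general upper bound is that of Chen et al. (2026). Under an LSI they obtain one high-accuracy sample from $\widetilde O(\lambda(M\sqrt d+\sigma^2))$ stochastic gradients, where $\sigma$ controls the norm of the noise. Under Assumption 4 this gives $\widetilde O(\lambda M\sqrt d+sd)$ draws per sample. Theorem 1 gives $\widetilde O(s+\sqrt{sd/N})$ when $Ns\ge1$. Their oracle is weaker, since each draw is evaluated at only one point. Chatterji et al. (2022) and Ou & Wang (2026) prove stochastic-gradient lower bounds for a single sample.

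Detecting excess variance of a mean at relative size $d^{-1/2}$ is also the mechanism behind the limits of sample amplification (Axelrod et al., 2020). Conditioning a rotation-invariant instance on the revealed subspace is a standard device in query lower bounds (Chewi et al., 2023). Zhou & Suzuki (2026) prove a lower bound linear in $\lambda M$ for one sample under an LSI. Theorem 4 is an $N$-sample counterpart, based on the familiar device of hidden wells (Ge et al., 2018).

## 6. Conclusion

For smooth, dissipative targets with an LSI and sub-Gaussian gradient noise, $N$ nearly independent samples have minimax data cost $\widetilde\Theta(Ns+\sqrt{Nsd})$ when $Ns\ge1$. An interacting Langevin ensemble attains this cost. In the worst case, non-interacting chains and fixed skew-symmetric couplings can miss it by a factor of $\sqrt d$, up to logarithms.

We have not optimized the polynomial running time, and the parameters in Section 3.2 are chosen for the proof. The optimal trade-off between data and evaluations remains open, as does the case of noise with only a variance bound.

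## References

Ahn, S., Korattikara, A., and Welling, M. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

Aida, S. and Stroock, D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1, 1994.

Axelrod, B., Garg, S., Sharan, V., and Valiant, G. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Chatterji, N. S., Bartlett, P. L., and Long, P. M. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

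Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.

Das, A., Nagaraj, D., and Raj, A. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.

Deng, W., Liang, S., Hao, B., Lin, G., and Liang, F. Interacting contour stochastic gradient Langevin dynamics. arXiv:2202.09867, 2022.

Farell, R. How should parallel Langevin chains share noise? arXiv:2611.19784, 2026.

Futami, F., Sato, I., and Sugiyama, M. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. *ICML*, 2020.

Ge, R., Lee, H., and Risteski, A. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

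Liu, Q. and Wang, D. Stein variational gradient descent. *NeurIPS*, 2016.

Maclaurin, D. and Adams, R. P. Firefly Monte Carlo: Exact MCMC with subsets of data. *UAI*, 2014.

Nüsken, N. and Pavliotis, G. A. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

Otto, F. and Reznikoff, M. G. A new criterion for the logarithmic Sobolev inequality and two applications. *Journal of Functional Analysis*, 243, 2007.

Ou, W. and Wang, X. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. *COLT*, 2017.

Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

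Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Welling, M. and Teh, Y. W. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

Yuan, W. and Wang, G. Markov chain Monte Carlo without evaluating the target: An auxiliary variable approach. Preprint, 2024.

Zhang, R., Cooper, A. F., and De Sa, C. Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*, 2020.

Zhang, R. and De Sa, C. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. *NeurIPS*, 2019.

Zhou, H. and Suzuki, T. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.

## A. Proof of Theorem 1

The algorithm draws at most $K+4K\lceil\ell\rceil$ data points. It makes $O(\ell e^\ell)$ Euler steps, each using $O(NK)$ evaluations. This gives both cost bounds, so it remains to prove accuracy.

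### A.1. Conventions and the pilot batch

Rescale space and time so that $\lambda=1$ and $\tau^2=s$. Put $H(X)=\sum_iU(x_i)$.

In the rest of this appendix, $c$ and $C$ do not depend on $A$. We write "poly" for any quantity bounded by $C(\Theta K)^C$. For $A$ large enough, each of the finitely many such quantities below is at most $e^{\ell/100}$. By the definition of $K$,
$$K\ge\ell^2,\qquad Ns\le K/\ell^2,\qquad Nsd\le K^2/\ell^4.\tag{7}$$
We write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm and use its standard properties (Vershynin, 2018, Chapter 2).

For a probability measure $\mu$ on $\mathbb R^{dN}$, let $D(\mu)=\log\int(d\mu/d\Pi)^2d\Pi$. Then $\mathrm{KL}(\mu\|\Pi)\le D(\mu)$, and $D$ does not increase under Markov kernels that preserve $\Pi$. By Cauchy–Schwarz,
$$\mu(E)^2\le e^{D(\mu)}\,\Pi(E)\quad\text{for every event }E.\tag{8}$$

Integration by parts and Assumption 2 give $\mathbb E_\pi|x|^2\le m_2:=(b+d)/m$. Half the mass of $\pi$ therefore lies in $\{|x|^2\le2m_2\}$, and smoothness gives
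$$\int e^{-U}\le2(8m_2)^{d/2}\exp\big(-U(0)+B\sqrt{2m_2}+Mm_2\big).$$
Also $U(x)\le U(0)+B^2/(2M)+M|x|^2$. Hence the initial law $\mathcal N(0,I/(2M))$ has density at most $e^{D_0}$ relative to $\Pi$, where $D_0=\Theta^C$.

Set
$$\rho=\sqrt{m_2}+\sqrt{2(D_0+K+3\ell)},\qquad\mathcal B=\{X:\max_i|x_i|\le\rho\}.$$
Equations (2) and (8) show that
$$D(\mu)\le D_0+K\quad\Longrightarrow\quad\mu(\mathcal B^c)\le e^{-\ell}\ \text{ and }\ \mathbb E_\mu|X|^4\le\text{poly}.\tag{9}$$

Fix a smooth $1$-Lipschitz map $\varphi:\mathbb R^d\to\{|x|\le2\rho\}$ with bounded second derivatives that is the identity on $\{|x|\le\rho\}$. It is used only in the analysis. Define
$$r_0(X,z)=\sum_i\big\{u(\varphi(x_i),z)-\widehat U(\varphi(x_i))\big\},\qquad R(X)=\mathbb E_zr_0(X,z).$$
On $\mathcal B$ we have $\nabla R=\nabla H-\nabla\widehat H$.

**Lemma 1.** *With probability at least $1-e^{-\ell}$ over the pilot batch, for all $X$ and all unit $v\in\mathbb R^{dN}$,*
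$$|\nabla R(X)|\le\Lambda,\qquad\|v\cdot\nabla r_0(X,\cdot)\|_{\rm sg}\le\Lambda,\qquad\text{where }\Lambda:=C\sqrt K/\ell .$$

*Proof.* For fixed $x$ and unit $e\in\mathbb R^d$, the variable $e\cdot\nabla(\widehat U-U)(x)$ is sub-Gaussian with variance proxy $s/K$. Take a $1/(2M\sqrt N)$-net of $\{|x|\le2\rho\}$ with at most $e^{d\ell}$ points, and a $1/2$-net of the unit sphere with at most $5^d$ points. The field $\nabla(\widehat U-U)$ is $2M$-Lipschitz. A union bound therefore gives, with the stated probability,
$$\sup_{|x|\le2\rho}|\nabla(\widehat U-U)(x)|\le C\sqrt{sd\ell/K}+N^{-1/2}.$$
By (7), $|\nabla R|\le C\sqrt{Nsd\ell/K}+1\le C\sqrt K/\ell$.

Next, $v\cdot\nabla(r_0-R)=\sum_i(\nabla\varphi(x_i)v_i)\cdot\xi(\varphi(x_i),z)$. By the triangle inequality its sub-Gaussian norm is at most $C\sqrt s\sum_i|v_i|\le C\sqrt{Ns}\le C\sqrt K/\ell$. □

From now on we fix a pilot batch for which Lemma 1 holds.

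### A.2. Idealized burn-in

The idealized burn-in is the exact diffusion with drift $-\nabla H+\nabla R$, started as in Step 2. Let $\mu_t$ be its law.

**Lemma 2.** *We have $D(\mu_t)\le D_0+K$ for all $t$, and $D(\mu_\ell)\le K$. The densities $d\mu_t/d\Pi$ are bounded.*

*Proof.* The diffusion is reversible for $e^R\Pi$, and $R$ is bounded. Hence $f_t=d\mu_t/d\Pi$ is bounded. Put $F=\int f_t^2d\Pi$. For $t>0$,
$$F'=-2\int|\nabla f_t|^2d\Pi+2\int f_t\,\nabla R\cdot\nabla f_t\,d\Pi\le-\int|\nabla f_t|^2d\Pi+\Lambda^2F .$$
Since $\int f_t\,d\Pi=1$, Jensen's inequality gives $\mathrm{Ent}_\Pi(f_t^2)\ge F\log F$. The LSI then yields $(\log F)'\le-\frac12\log F+\Lambda^2$. Thus $D(\mu_t)\le e^{-t/2}D_0+2\Lambda^2$, which proves both bounds. □

### A.3. Idealized rounds

Fix any reference $X^*$. Put
$$\tilde r(X,z)=r_0(X,z)-r_0(X^*,z),\qquad\tilde\omega=K-\psi(\tilde r),\qquad W(X)=\mathbb E_z\tilde\omega(X,z).$$
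Both $\tilde\omega$ and $W$ lie in $[K/2,3K/2]$. If $X,X^*\in\mathcal B$, then $\tilde r=r$ and $\nabla\tilde r=\nabla r$.

Let $q(\cdot|X)$ be the law of a Poisson process with intensity $\tilde\omega(X,z)P(dz)$, conditioned to have at most $4K$ points. For $Y=(z_1,\dots,z_k)$, its density relative to $\sum_{k\le4K}P^{\otimes k}/k!$ is
$$q(Y|X)=\frac{\prod_{j\le k}\tilde\omega(X,z_j)}{Z(W(X))},\qquad Z(t)=\sum_{k\le4K}\frac{t^k}{k!}.$$
An idealized round draws $Y\sim q(\cdot|X)$. It then runs the exact diffusion with drift
$$b_{\rm id}(X,Y)=-\nabla H(X)+\nabla_X\log q(Y|X)$$
for an independent time that is uniform on $[0,4]$. This is the Langevin dynamics of $X$ given $Y$ under $\bar\Pi(dX,dY)=\Pi(dX)q(dY|X)$. So a round preserves $\Pi$, whatever its duration.

**Lemma 3.** *For all $X$ and $v$, $\ \mathbb E_{Y\sim q(\cdot|X)}\exp\big(v\cdot\nabla_X\log q(Y|X)\big)\le e^{|v|^2/16}$.*

*Proof.* Let $v$ be a unit vector. The number of points satisfies $\mathbb Ek=WZ'(W)/Z(W)$, so
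$$\partial_v\log q=\sum_{j\le k}\big(\partial_v\log\tilde\omega(X,z_j)-\partial_v\log W\big)+(k-\mathbb Ek)\,\partial_v\log W .$$
Given $k$, the $z_j$ are independent with density $\tilde\omega/W\le3$ relative to $P$, and the summands are centered. Moreover, $|\partial_v\log\tilde\omega|\le2|\partial_vr_0|/K$. By Lemma 1, each summand has sub-Gaussian norm at most $C\Lambda/K$, and $|\partial_v\log W|\le C\Lambda/K$.

The Poisson tail bound gives $\mathbb P(|k-W|>t)\le Ce^{-ct^2/K}$ for $t\le4K$. For larger $t$ this probability is zero. Hence $\|k-\mathbb Ek\|_{\rm sg}\le C\sqrt K$. Integrating first over the at most $4K$ points and then over $k$, we obtain
$$\mathbb E\,e^{t\,\partial_v\log q}\le e^{Ct^2\Lambda^2/K}\le e^{Ct^2/\ell^2}\le e^{t^2/16}\qquad(t\in\mathbb R).\qquad\square$$

**Lemma 4.** *Suppose that $d\mu/d\Pi$ is bounded and that an idealized round maps $\mu$ to $\mu'$. Then $d\mu'/d\Pi$ is bounded and $\mathrm{KL}(\mu'\|\Pi)\le\frac12\mathrm{KL}(\mu\|\Pi)$.*

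*Proof.* Write $\kappa=\mathrm{KL}(\mu\|\Pi)$. Let $f_t(X,Y)$ be the density of $(X_t,Y)$ relative to $\bar\Pi$, so that $f_0=d\mu/d\Pi$. For each $Y$, $f_t$ evolves under a reversible Langevin semigroup whose drift is Lipschitz, uniformly in $Y$. Thus $f_t\le\sup f_0$, and for $t>0$ it is positive with bounded gradient. The entropy dissipation identity gives
$$\mathbb E\log f_t(X_t,Y)\le\kappa,\qquad\int_0^4\mathcal I_t\,dt\le\kappa,\qquad\text{where }\mathcal I_t:=\mathbb E|\nabla_X\log f_t(X_t,Y)|^2 .$$

The density of $X_t$ relative to $\Pi$ is $G_t(X)=\int f_t(X,Y)\,q(dY|X)$. Differentiating under the integral gives
$$\nabla\log G_t(X_t)=\mathbb E[\nabla_X\log f_t\mid X_t]+a(X_t),\qquad a(X_t):=\mathbb E[\nabla_X\log q\mid X_t].$$
Let $\kappa_t(X)$ be the relative entropy of the law of $Y$ given $X_t=X$ with respect to $q(\cdot|X)$. The variational formula for entropy and Lemma 3 give $v\cdot a(X)\le\kappa_t(X)+|v|^2/16$ for all $v$. Taking $v=8a(X)$ yields $|a(X)|^2\le\kappa_t(X)/4$. By the chain rule for entropy, $\mathbb E\kappa_t(X_t)\le\kappa$.

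Now (1) gives
$$\mathrm{KL}(\mathrm{Law}(X_t)\|\Pi)\le\mathcal I_t+\mathbb E|a(X_t)|^2\le\mathcal I_t+\kappa/4 .$$
Average over $t\in[0,4]$ and use the convexity of relative entropy. This gives $\mathrm{KL}(\mu'\|\Pi)\le\kappa/4+\kappa/4$. □

Given the pilot batch, the second burn-in is independent of $X^*$. Lemmas 2 and 4 therefore apply conditionally on $X^*$. The idealized output has relative entropy at most $2^{-\ell}K$, so by Pinsker's inequality
$$\mathrm{TV}(\text{idealized output},\Pi)\le e^{-\ell/5}.\tag{10}$$
At every time during the rounds, the law of the idealized ensemble satisfies $D\le K$.

### A.4. The clipping is rarely active

Define
$$S(X)=\big\|\,r_0(X,z)-\mathbb E_\Pi r_0(\cdot,z)\,\big\|_{L^\ell(P(dz))},\qquad\mathcal G=\{X\in\mathcal B:S(X)\le K/32\}.$$

**Lemma 5.** *If $D(\mu)\le K$, then $\mu(\mathcal G^c)\le2e^{-\ell}$. If $X,X^*\in\mathcal G$, then $P(|r(X,z)|>K/4)\le4^{-\ell}$.*

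*Proof.* By Lemma 1, each directional derivative of $r_0$ has $L^\ell(P)$ norm at most $C\sqrt\ell\,\Lambda$. Integrating along segments shows that $S$ is $C\sqrt{K/\ell}$-Lipschitz.

Assumption 4 and a net of the sphere give $\|\xi(x,\cdot)\|_{L^\ell(P)}\le C\sqrt{s(d+\ell)}$. By Minkowski's inequality,
$$\|\nabla r_0(X,\cdot)\|_{L^\ell(P)}\le C\sqrt{Ns(d+\ell)}+\Lambda .$$
Apply (3) with $p=\ell$ for each $z$. Jensen's inequality, Fubini's theorem and (7) then give
$$\mathbb E_\Pi S\le C\sqrt\ell\,\big(\sqrt{Ns(d+\ell)}+\Lambda\big)\le CK/\ell\le K/64 .$$
By (2), $\Pi(S>K/32)\le e^{-cK\ell}$. The first claim follows from (8) and (9).

For the second claim, $\|r(X,\cdot)\|_{L^\ell(P)}\le S(X)+S(X^*)\le K/16$. Now apply Markov's inequality. □

### A.5. Comparison with the algorithm

We couple the algorithm and the idealized process one stage at a time. Their total variation distance is at most the sum of the distances between corresponding stage kernels, each averaged over the *idealized* input.

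**Reference and minibatches.** By Lemmas 2 and 5, $X^*\notin\mathcal G$ has probability at most $2e^{-\ell}$. We charge this event to the error and take $X^*\in\mathcal G$ in the rounds.

For $X\in\mathcal B$, thinning without the cap produces a Poisson process with intensity $\tilde\omega(X,z)P(dz)$. Both the actual minibatch and $q(\cdot|X)$ are within $e^{-cK}$ of this process. By (9), each minibatch stage contributes at most $2e^{-\ell}$.

**Drifts.** The drift in (5) is $b_{\rm alg}=-\nabla\widehat H+\sum_{z\in Y}\nabla\log\omega$. Write $Z'(W)/Z(W)=1-p$. Here $p$ is the probability under $q$ of exactly $4K$ points, so $p\le e^{-cK}$. On $\mathcal B$,
$$b_{\rm alg}-b_{\rm id}=\mathbb E_z\big[(1-\psi'(r))\nabla r\big]+p\,\mathbb E_z\big[\psi'(r)\nabla r\big].$$
Apply Cauchy–Schwarz in each direction, together with Lemmas 1 and 5. This gives
$$|b_{\rm alg}-b_{\rm id}|\le C\Lambda\,2^{-\ell}\quad\text{on }\mathcal G .$$
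During burn-in the two drifts agree on $\mathcal B$. In every stage, Assumption 1 and the bounds $|Y|\le4K$ and $\omega,\tilde\omega\ge K/2$ show that both drifts are at most $\text{poly}\cdot(1+|X|)$ in norm. They also show that the drift of the algorithm is poly-Lipschitz on the convex set $\mathcal B$.

**Diffusion stages.** Condition on the duration $T\le\ell$ of a stage. Let $t^-$ be the last Euler grid point before $t$. By Girsanov's theorem, the averaged relative entropy of the idealized path with respect to the interpolated Euler path is at most
$$\frac14\int_0^T\mathbb E\,\big|b_{\rm id}(X_t,Y)-b_{\rm alg}(X_{t^-},Y)\big|^2dt,\tag{11}$$
with the expectation taken under the idealized process. The same holds for the burn-in with its two drifts. By (9) and the growth bound, $\mathbb E|X_t-X_{t^-}|^2\le\text{poly}\cdot e^{-\ell}$.

Consider the event that $X_{t^-}\in\mathcal B$ and $X_t\in\mathcal G$, with $\mathcal G$ replaced by $\mathcal B$ during burn-in. On it, the squared difference in (11) is at most $\text{poly}\cdot(|X_t-X_{t^-}|^2+4^{-\ell})$. Its complement has probability at most $3e^{-\ell}$, and contributes at most $\text{poly}\cdot e^{-\ell/2}$ by Cauchy–Schwarz and (9). So (11) is at most $\text{poly}\cdot e^{-\ell/2}$. By the inequalities of Pinsker and Jensen, each diffusion stage contributes at most $e^{-\ell/5}$.

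Add these errors, the failure probability in Lemma 1, and (10). The total is at most $C\ell e^{-\ell/5}\le\varepsilon$. □

## B. Proofs of Theorems 2 and 3

### B.1. The hard family

Rescale so that $\lambda=1$, and put $L=100Nd(1+s)$. Let
$$u(x,z)=\tfrac12|x|^2-z\cdot x,\qquad z=\theta+\zeta,\qquad\theta\in[-L,L]^d .$$
Here $\zeta$ has law $\mathcal N(0,sQ)$ conditioned on $|\zeta|\le L$, and $Q$ is an orthogonal projection. The target is $\pi=\mathcal N(\theta,I)$.

Assumptions 1–3 hold by (6). The law of $\zeta$ is centered and $s^{-1}$-strongly log-concave on the range of $Q$, so Assumption 4 holds too.

We reveal each drawn $z$ to the algorithm, and we may assume that it draws exactly $n$ points. Clearly $n\ge1$, since one output law cannot approximate two distant Gaussians. We may also assume $n\le2N(1+s)\sqrt d$, because otherwise all the claimed bounds hold.

Removing the conditioning on $|\zeta|\le L$ changes the law of the data by at most $nsd/L^2\le0.01$. We therefore work with Gaussian data and accuracy $0.26$.

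**Lemma 6.** *Let $Q$ have any distribution, and let $\theta$ be independent and uniform on $[-L,L]^d$. Let $\bar z$ be the mean of the data, $e=\bar z-\theta$ and $\Delta=(z_j-\bar z)_{j\le n}$. There are vectors $W_1,\dots,W_N$, depending only on $\theta$, $\Delta$ and the random seed of the algorithm, such that*
$$\mathrm{TV}\Big(\mathrm{Law}\big(Q,(e+W_i)_{i\le N}\big),\ \mathrm{Law}(Q)\otimes\mathcal N(0,I_d)^{\otimes N}\Big)\le0.27 .$$
*Given $Q$, the vector $e\sim\mathcal N(0,sQ/n)$ is independent of $(\theta,\Delta,\text{seed})$.*

*Proof.* The last statement is the independence of a Gaussian sample mean from the residuals.

Write the $i$th output as $x_i=\bar z+F_i(\bar z,\Delta,\text{seed})$. Then
$$x_i-\theta=e+F_i(\theta+e,\Delta,\text{seed}).$$
Given $(Q,e,\Delta,\text{seed})$, the laws of $\theta+e$ and $\theta$ differ by at most $\|e\|_1/(2L)$. The expectation of this quantity is at most $0.01$. Take $W_i=F_i(\theta,\Delta,\text{seed})$. □

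### B.2. Arbitrary algorithms and private data

**Proposition 1.** *Put $S=Ns$. Every $(N,1/4)$-accurate algorithm for the hard family has $n\ge c\big(S+\min\{S,\sqrt S\}\sqrt d\big)$.*

This proves Theorem 2. Applying it with $N=1$ to each chain and summing proves Theorem 3(a).

*Proof.* We may take $d$ even, by fixing one coordinate if necessary. Let $Q$ be a uniformly random projection of rank $d/2$, and put $G=2Q-I$. In Lemma 6, set
$$a=S/n,\qquad E=\sqrt N\,e,\qquad V=N^{-1/2}\sum_iW_i,\qquad Y=E+V .$$
Given $(Q,V)$, we have $E\sim\mathcal N(0,aQ)$. With suitable universal constants, each of the following holds with probability at least $0.98$:

1. $cad\le|E|^2\le Cad$.
2. $|Y|^2\ge cad$.
3. $|E\cdot V|\le C\sqrt a\,|V|$.
4. If $n\le d/4$, then $V^\top GV\ge-C(n+\sqrt d)\,|V|^2/d$.

Items 1 and 3 are Gaussian estimates. Item 2 follows from the estimate behind item 1 and Anderson's inequality, which says that a shift cannot increase the centered Gaussian measure of a centered ball.

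For item 4, let $F$ be the span of the residuals $\Delta$. It has dimension $k=n-1$. Condition on $(\theta,\Delta,\text{seed})$, which fixes $V$. By rotation invariance, $Q$ is the identity on $F$ and a uniformly random projection of rank $d/2-k$ on $F^\perp$. Let $V_\perp$ be the component of $V$ in $F^\perp$. Then
$$V^\top GV\ge(2\beta-1)|V_\perp|^2,\qquad\beta\sim\mathrm{Beta}\big(\tfrac d4-\tfrac k2,\tfrac d4\big).$$
The variable $2\beta-1$ has mean $-k/(d-k)\ge-2n/d$ and variance at most $4/d$. Chebyshev's inequality proves item 4.

If $Y$ were standard Gaussian and independent of $Q$, then $Y^\top GY$ would have mean $0$ and variance $2d$. So by Lemma 6, with probability at least $0.7$:

5. $|Y|^2\le Cd$ and $|Y^\top GY|\le C\sqrt d$.

All five statements hold together with positive probability. Items 2 and 5 give $a\le C$, that is, $n\ge cS$. Item 1 then gives $|V|\le|Y|+|E|\le C\sqrt d$.

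Suppose that $n\le d/4$. Since $GE=E$,
$$c\,\frac{Sd}{n}\le|E|^2=Y^\top GY-2E\cdot V-V^\top GV\le C(n+\sqrt d).$$
Hence $n\ge c\min\{\sqrt{Sd},S\sqrt d\}$. If instead $n>d/4$, then $n\ge c\max\{d,S\}\ge c\sqrt{Sd}$. In both cases the claim follows on combining with $n\ge cS$. □

### B.3. Identical chains with shared data

We need one elementary fact. Let $T$ be a sum of independent real variables, each bounded by $\kappa$ in absolute value. Then
$$\mathbb P(|T-y|\le\delta)\ge\tfrac14\quad\Longrightarrow\quad|\mathbb ET-y|\le C(\delta+\kappa).\tag{12}$$
Indeed, the Berry–Esseen theorem bounds the probability by $C(\delta+\kappa)/\sqrt{\mathrm{Var}\,T}$. So $\sqrt{\mathrm{Var}\,T}\le C(\delta+\kappa)$, and Chebyshev's inequality gives (12).

*Proof of Theorem 3(b).* Take $Q=I$ in Lemma 6. Let $\mathcal D$ consist of $\theta$, $\Delta$ and the shared randomness. Given $\mathcal D$, the $W_i$ are i.i.d., and $e$ is independent of $(\mathcal D,W_1,\dots,W_N)$. Put $N'=\lfloor N/2\rfloor$, $a=N's/n$ and
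$$E=\sqrt{N'}\,e,\qquad V=\frac1{\sqrt{N'}}\sum_{i\le N'}W_i,\qquad V'=\frac1{\sqrt{N'}}\sum_{N'<i\le2N'}W_i .$$

As in items 1–3 above, with probability at least $0.9$,
$$cad\le|E|^2\le Cad,\qquad|E+V|^2\ge cad,\qquad|E\cdot(V+V')|\le C\sqrt a\,|V+V'| .$$
By Lemma 6, with probability at least $0.7$,
$$|E+V|^2+|E+V'|^2\le Cd,\qquad|(E+V)\cdot(E+V')|\le C\sqrt d,\qquad\max_i|e+W_i|^2\le C(d+\log N).$$
The intersection has probability at least $1/2$, which forces $a\le C$. With $R=C\sqrt{d+\log N}$, on the intersection we have
$$|E|^2\ge cad,\qquad\big|V\cdot V'+|E|^2\big|\le C\sqrt d,\qquad|V|,\ |V'|,\ \max_i|W_i|\le R.\tag{13}$$

Fix a value of $(e,\mathcal D)$ for which (13) has conditional probability at least $1/2$. Write $t=|E|^2\ge cad$. Replace each $W_i$ by zero whenever $|W_i|>R$. Then (13) still has probability at least $1/2$, and $V,V'$ remain i.i.d.

Let $\bar v=\mathbb EV$. Since $\mathbb E|V-\bar v|^2\le R^2$ and $\mathbb P(|V|\le R)\ge1/2$, we have $|\bar v|\le3R$. Since $N\ge d$, we also have $R^2/\sqrt{N'}\le C\sqrt d$.

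With probability at least $1/4$, the vector $V'$ satisfies
$$|V'|\le R\quad\text{and}\quad\mathbb P\big(|V\cdot V'+t|\le C\sqrt d\ \big|\ V'\big)\ge\tfrac14 .$$
For such a $V'$, the product $V\cdot V'$ is a sum of independent terms bounded by $R^2/\sqrt{N'}$. So (12) gives $|\bar v\cdot V'+t|\le C\sqrt d$.

This last inequality holds with probability at least $1/4$. A second application of (12), now to $\bar v\cdot V'$, gives $|\bar v|^2+t\le C\sqrt d$. Hence $ad\le C\sqrt d$, that is, $n\ge cNs\sqrt d$. □

### B.4. The skew-symmetric ensemble

*Proof of Theorem 3(c).* On the hard family, recursion (4) is affine. The mean of the output particles therefore has the form
$$\bar x=\sum_{j\le n}A_jz_j+V .$$
The $A_j$ are deterministic $d\times d$ matrices. The vector $V$ is independent of the data, and its law does not depend on $(\theta,Q)$. Put $\bar A=\sum_jA_j$. We test three kinds of instances.

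First take $\theta=0$ and $Q=0$. Accuracy shows that $\sqrt N\,V$ is within $1/4$ of $\mathcal N(0,I)$.

Next take $Q=0$ and $\theta=4e_k$, where $e_k$ is a coordinate vector. Then $\mathcal N(\sqrt N(\bar A-I)\theta,I)$ is within $1/2$ of $\mathcal N(0,I)$, so its mean has norm at most $2$. Thus $|\bar Ae_k|\ge1/2$ for every $k$, and $\|\bar A\|_{\rm F}^2\ge d/4$.

Finally take $\theta=0$ and $Q=I$, and put $\Gamma=Ns\sum_jA_jA_j^\top$. Then $\mathcal N(0,I+\Gamma)$ is within $0.51$ of $\mathcal N(0,I)$. Their Hellinger affinity is therefore at least $0.49$. In terms of the eigenvalues $\gamma_k\ge0$ of $\Gamma$, this reads
$$\prod_k\Big(\frac{2\sqrt{1+\gamma_k}}{2+\gamma_k}\Big)^{1/2}\ge0.49 .$$
This forces $\max_k\gamma_k\le C$. On that range each factor is at most $e^{-c\gamma_k^2}$, so $\|\Gamma\|_{\rm F}\le C$. By Cauchy–Schwarz,
$$\frac{Nsd}{4n}\le\frac{Ns}{n}\|\bar A\|_{\rm F}^2\le\operatorname{tr}\Gamma\le\sqrt d\,\|\Gamma\|_{\rm F}\le C\sqrt d .$$
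Hence $n\ge cNs\sqrt d$. □

## C. Proof of Theorem 4

Let $\gamma=\mathcal N(0,I_d)$. Partition $\mathbb R^d$ into cells according to the integer parts of the first $k$ coordinates. Each cell has $\gamma$-mass at most $2^{-k}$.

The *core* of a cell is the set where all $k$ fractional parts lie in $[1/(10k),\,1-1/(10k)]$. A standard Gaussian modulo $1$ has density at most $2$, so the cores have total mass at least $0.6$.

For each cell $j$, take a smooth function $\chi_j$ of the first $k$ coordinates with values in $[0,1]$. It equals $1$ on the core, and vanishes outside the cell and near its boundary. A product of one-dimensional cutoffs gives $|\nabla\chi_j|\le Ck^{3/2}$ and $\|\nabla^2\chi_j\|_{\rm op}\le Ck^3$.

Mark each cell independently with probability $p=40/\lambda\le0.1$, and set
$$U(x)=\tfrac12|x|^2-(\log\lambda)\sum_{j\text{ marked}}\chi_j(x).$$
The supports are disjoint, so Assumptions 1 and 2 hold with the stated constants. The Holley–Stroock theorem says that a perturbation of oscillation $\log\lambda$ multiplies the LSI constant by at most $\lambda$ (Bakry et al., 2014). So Assumption 3 holds.

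The $\gamma$-mass of the marked cores has mean at least $0.6p$ and variance at most $p2^{-k}$. It is therefore at least $p/2$ with probability at least $0.99$. On this event the marked cells have unnormalized mass at least $\lambda p/2=20$, and the unmarked cells have mass at most $1$. Hence $\pi(\text{marked cells})\ge20/21$. Moreover, every cell has $\pi$-mass at most $\lambda2^{-k}$.

By Markov's inequality and a union bound, $N$ independent samples then occupy at least $N/2$ distinct marked cells with probability at least
$$1-\tfrac2{21}-N^2\lambda2^{-k}\ge0.89 .$$
An $(N,1/4)$-accurate algorithm does so with probability at least $0.99\,(0.89-0.25)\ge0.6$, averaged over the marks.

Suppose the algorithm makes at most $T$ evaluations, and regard its outputs as $N$ further evaluations. An evaluation reveals at most the mark of its own cell. Each newly visited cell is marked with probability $p$, independently of the past. The expected number of distinct marked cells visited is therefore at most $p(T+N)$.

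It follows that $p(T+N)\ge0.3N$. Since $p\le0.1$, we obtain $T\ge0.2N/p=N\lambda/200$. □
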